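# The Communication Cost of Optimal Client Sampling in Federated Learning: $d^{5/4}$ Bits per Client

Claude

*Autonomous unpublished manuscript*

## Abstract

Client sampling, local training and stale updates are all intended to reduce communication in federated learning (FL). We ask how much they can save. For least squares in dimension $d$, a large population of clients can be trained to high accuracy with $\tilde O(d)$ bits per client, the size of a few model updates. We prove that this is impossible for smooth strongly convex losses. With $N$ clients and a polynomially bounded condition number, every protocol must exchange $\tilde\Omega(Nd^{5/4})$ bits, whatever its sampling rule, local computation or encoding. The bound already holds for fitting a linear model to within twice a given maximum residual. For that problem we give a loss-based sampling method with stale models that uses $\tilde O(Nd^{5/4}+d^3)$ bits, so the exponent $5/4$ is exact once $N\ge d^{7/4}$. The lower bound also separates linear programming from least squares in the coordinator model, and it bounds the training time of multi-model FL with heterogeneous clients.

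## 1 Introduction

In multi-model federated learning (MMFL), a server trains several models on clients with limited and unequal communication capacity. Zhang et al. [1] propose selecting clients from their reported losses and substituting stale updates for the clients that are not selected. Their rules minimize a variance in each round, with the aim of reducing the total cost of communication.

We study that total cost directly:

> *Can a sufficiently good sampling rule train every convex model to high accuracy with only $\tilde O(d)$ bits per client, plus an overhead that does not grow with the population?*

The answer is yes for least squares [8], and the known lower bounds leave room for it in general [6, 7, 8]. We show that the answer is no.

### 1.1 Research Challenges

**Unrestricted local computation.** A client knows all of its data and can upload any datapoint that looks important. In a hard instance, the important datapoints must look ordinary even to their owner.

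**Cheap loss estimates.** To ask whether a client has a large loss, the server need not send a whole model. A few random projections often suffice. A hard instance must make such questions expensive.

**Reuse of stale information.** A vector sent early can help to answer many later questions. We must show that each new question needs fresh communication, even after a much longer conversation.

### 1.2 Contributions

1. We prove an **unconditional lower bound** of $\tilde\Omega(Nd^{5/4})$ bits (Theorem 1). It covers smooth strongly convex FL and linear programming (Corollary 2). To our knowledge, it is the first bound for these problems whose per-client cost exceeds $d$ by a polynomial factor for large populations.
2. We deduce a **lower bound on MMFL training time** under server and client capacity constraints (Corollary 3).
3. We give a **matching loss-based sampling method** for the regression problem used in the lower bound (Theorem 7).

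## 2 Related Work

**Client Sampling and Stale Updates.** Clients have been selected by gradient norms [2] and by losses [1, 3], and stale updates have been used to reduce participation variance [1, 4]. These works analyze particular algorithms. Theorem 1 applies to all of them, counting traffic in both directions.

**Communication Lower Bounds.** Tsitsiklis and Luo [5] introduced the communication complexity of convex optimization. Alistarh and Korhonen [6] proved a bound of order $Nd$ times a logarithm. Vempala, Wang and Woodruff [7] studied regression and linear programming.

The closest work is that of Ghadiri et al. [8], whose results for well-conditioned inputs with logarithmic bit length appear in Table 1. They also show that linear feasibility is harder than deciding the consistency of a linear system, but their lower bound is linear in $d$. The bounds in [9] for multiple rounds restrict local operations, and those in [10] count oracle calls.

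| Problem | Lower bound | Upper bound |
|---|---|---|
| Least squares | $\tilde\Omega(d)$ [8] | $\tilde O(d)$ [8] |
| Linear programming | $\tilde\Omega(d)$ [8], now $\tilde\Omega(d^{5/4})$ | $\tilde O(d^{3/2})$ [8] |
| Tolerance regression | $\tilde\Omega(d^{5/4})$ (Theorem 1) | $\tilde O(d^{5/4})$ (Theorem 7) |

*Table 1: Bits per client when $N$ is a sufficiently large polynomial in $d$.*

**Techniques.** Our lower bound adapts several earlier ideas:

- chains of constraints that tolerate small correlations [10], and links with random owners [11];
- pointer chasing for linear programming [12];
- Fourier bounds governed by rank, used over finite fields in [13];
- direct product bounds as a way to handle preprocessing [14];
- hypercontractivity for estimating correlations [15].

Our algorithm combines multiplicative weights, Clarkson's sampling [16], uniform sampling for leverage scores [17] and Gaussian sketches.

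## 3 System Model

### 3.1 Problem Formulation

There are $N$ clients and $S$ models. Model $s$ has dimension $d_s$, and its objective is a weighted average of the empirical losses of the clients in a set $\mathcal N_s$. Except in Corollary 3, we treat one model and drop the index $s$. Norms are Euclidean or operator norms unless marked otherwise.

**Definition 1 (Tolerance regression).** The clients hold $P$ datapoints $(\phi,y)\in\mathbb R^d\times\mathbb R$, at least one each, with $\|\phi\|\le1$ and $|y|\le1$. The *residual* of $w$ on a datapoint is $\langle\phi,w\rangle-y$. It is promised that some $w^*$ with $\|w^*\|\le1$ has all residuals at most $\varepsilon$ in absolute value. The server must output a $\hat w$ with all residuals at most $2\varepsilon$ in absolute value.

This is $\ell_\infty$ regression to within a factor of two of a known tolerance. The numbers $N,d,P,\varepsilon$ are public. The notation $\tilde O,\tilde\Omega$ hides powers of $\log(NdP/\varepsilon)$.

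### 3.2 Communication Procedure

We use the coordinator model [6, 8] with shared randomness. A protocol consists of *steps*.

**Task Allocation:** The server chooses a client, using everything it has received, and sends that client one bit.

**Local Training:** The client performs any computation on its data and its own conversation with the server, and replies with one bit.

**Aggregation:** The server either starts another step or halts with an output.

Longer messages can be split into steps at a constant-factor cost.

### 3.3 Communication Analysis

**Theorem 1 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $N\ge3$, $d\ge C\log(Nd)$ and $0<\varepsilon\le d^{-C}$. There is a distribution on tolerance regression instances, with at most $(Nd)^C$ datapoints per client, on which every protocol that exchanges at most*
$$
c\,\frac{N d^{5/4}}{\log^{1/4}(Nd)} \tag{1}
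$$
*bits succeeds with probability at most $1/10$.*

**Corollary 2 (Convex training).** *For $N,d$ as in Theorem 1, the bound (1) holds for solving either of the following problems with probability $2/3$.*

*(a) Minimizing a weighted average of $3$-smooth, $\mu$-strongly convex client losses to error $\mu/2$, for some $\mu\ge(Nd)^{-O(1)}$.*

*(b) Finding a point that satisfies linear inequalities with $O(\log d)$-bit coefficients, even if the feasible set lies in $[-1,1]^d$ and contains a ball of radius $d^{-O(1)}$.*

In MMFL, a round has at most $m$ tasks, of which at most $B_i$ go to client $i$. A task concerns one model and is answered from the client's data and history for that model. Suppose each task carries at most $b$ bits, including the round number.

**Corollary 3 (MMFL training time).** *Suppose $d_s\ge C\log(Nd_s)$ for all $s$. Let $\mathcal U$ be any set of clients, and put $n_s=|\mathcal U\cap\mathcal N_s|$. If a method solves each model's problem in Corollary 2(a) with probability $2/3$, its worst-case number of rounds is*
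$$
\tilde\Omega\left(\frac{\sum_{s:\,n_s\ge3} n_s\,d_s^{5/4}}{b\,\min\{m,\sum_{i\in\mathcal U}B_i\}}\right).
$$

**Interpretation:** The hard instance is a chain of $k$ links, each hidden at a random client. Finding the next link requires a new question to a constant fraction of the clients, and each question costs $\Omega(d)$ bits.

Informally, a link must stand out by a factor $k$ so that errors do not accumulate along the chain. Hiding it from $k$ stale vectors then takes about $k\cdot k^2$ dimensions. With $k$ links, this gives $k^4\approx d$.

## 4 Hard Instances for Client Sampling

### 4.1 Construction

Let $\theta=C_1\sqrt{\log(Nd)}$ for a large absolute constant $C_1$. For an integer $k$, put
$$
r=\lceil4000k^3\theta^2\rceil,\qquad D=(k+1)r,\qquad n=4D.
$$
Take the largest $k$ with $D+n\le d$, and leave any remaining coordinates unused. Then $n=\Theta(d)$ and $k=\Theta((d/\log(Nd))^{1/4})$. By increasing $C$, we may assume that $k$ exceeds any fixed constant. Put
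$$
\alpha=(10k)^{-1/2},\qquad \bar\alpha=\sqrt{1-\alpha^2},\qquad \lambda=\alpha\sqrt r\ge20k\theta .
$$
With the constants $c_2,C_0$ of Lemma 5 below, put
$$
\delta=n^{-C_0},\quad q=\lfloor c_2n/10\rfloor,\quad Q=\lfloor (N-2)kq/600\rfloor,\quad M=10^4k^2Qr^{10}.
$$
We will show that $Q$ steps do not suffice.

Write a model as $w=(x,x')$, with $x=(x_1,\dots,x_{k+1})\in(\mathbb R^r)^{k+1}$ and $x'\in\mathbb R^n$. There are a *key client*, a *relay client* and $N-2$ *ordinary clients*. Draw the following independently:

- uniform unit vectors $v_1,\dots,v_{k+1}$ and standard Gaussian vectors $\xi_1,\dots,\xi_k$ in $\mathbb R^r$;
- uniformly random ordinary clients $i_1,\dots,i_k$;
- a standard Gaussian matrix $U\in\mathbb R^{n\times D}$;
- for each ordinary client $i$, a standard Gaussian $A_i\in\mathbb R^{D\times n}$ and a block diagonal $G_i$ with independent Haar blocks $G_{i,1},\dots,G_{i,k+1}\in O(r)$.

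We specify datapoints by their residuals and rescale them later.

**Key client.** Its residuals are $\lambda(\langle v_1,x_1\rangle-1)$, the coordinates of $\sqrt r\,x_{k+1}$, and the coordinates of $6n^2\delta^{-1}(x'-Ux)$.

**Ordinary clients.** Client $i$ receives $A_i$ and $H_i=A_iU-\delta G_i$, but not $U$ or $G_i$. It has $k$ tables, each with $M$ independent standard Gaussian entries in $\mathbb R^r$. An entry $u$ of table $t$ gives the residual
$$
\delta^{-1}\langle u,(A_ix'-H_ix)_t\rangle=\langle u,G_{i,t}x_t\rangle+\delta^{-1}\langle u,(A_i(x'-Ux))_t\rangle. \tag{2}
$$

**Relay client.** It has $k$ tables, each with $M$ independent entries $(\xi,v)$, where $\xi$ is standard Gaussian and $v$ is an independent uniform unit vector. An entry of table $t$ gives the residual $\bar\alpha\langle\xi,x_t\rangle+\lambda\langle v,x_{t+1}\rangle$.

**Links.** To plant link $t$, replace a uniformly random entry of client $i_t$'s table $t$ by
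$$
u_t=G_{i_t,t}(\bar\alpha\xi_t+\lambda v_t),
$$
and replace a uniformly random entry of the relay's table $t$ by $(\xi_t,v_{t+1})$. The instance has all $k$ links planted.

**Lemma 4 (Solutions reveal the end of the chain).** *With probability at least $0.99$, both statements hold.*

*(a) All features and targets have norm at most $n^{C_0+3}$. Some $w$ with $\|w\|\le n$ has all residuals at most $\theta$ in absolute value.*

*(b) Every $w$ whose residuals are at most $2\theta$ in absolute value satisfies*
$$
\langle v_{k+1},x_{k+1}\rangle\ge\tfrac12,\qquad \|x_{k+1}\|\le2\theta. \tag{3}
$$

### 4.2 Limits of Stale Information

Once the server knows $v_t$, client $i_t$ could recognize $u_t$ by its weak correlation with $G_{i_t,t}v_t$. Neither party knows this rotation. The next two lemmas show that applying it is expensive.

In both lemmas, Alice holds $(A,\,AU-\delta G)$ and Bob holds $U$. The matrices $A,U$ are Gaussian as above and independent of $G$. Let $c_1=c_0/5$, where $c_0$ is the absolute constant in Fact A of Section 7.

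**Lemma 5 (Learning a rotation).** *There are absolute constants $c_2,C_0>0$ with the following property. Let $G=G_0+WOV^\top$, where $G_0$ is fixed, $W,V\in\mathbb R^{D\times k}$ are fixed with orthonormal columns, and $O$ is Haar distributed in $O(k)$. After at most $c_2kn$ bits of communication, Alice outputs a set $\mathcal E\subseteq O(k)$ of Haar measure at most $e^{-c_1k^2}$. Then*
$$
\Pr(O\in\mathcal E)\le6e^{-c_1k^2/4}.
$$

**Lemma 6 (A new question needs new communication).** *Let $G$ be block diagonal, with one Haar block $\Gamma\in O(r)$ and all other blocks fixed. Alice and Bob exchange at most $c_2kn/2$ bits. Bob then receives an independent uniform unit vector $v$, and they exchange at most $c_2n/2$ further bits. Alice outputs a set $\mathcal B\subseteq\mathbb R^r$ of standard Gaussian measure at most $r^{-5}$. Then, for an independent standard Gaussian $\xi$,*
$$
\Pr\big(\Gamma(\bar\alpha\xi+\lambda v)\in\mathcal B\big)\le k^{-2}.
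$$
*If the second phase is empty, this bound holds for a first phase of any length.*

## 5 Optimal Loss-Based Sampling with Stale Models

Our method samples datapoints according to their current residuals. Clients estimate these residuals from a stale model and a short sketch of the correction. The server removes the estimation error by rejection sampling.

Replace each datapoint by the two *rows* $a=\pm(\phi,-y)/(1.1\varepsilon)$, rounded to $\tilde O(1)$ bits per coordinate. Then $z^*=(w^*,1)$ satisfies $\langle a,z^*\rangle\le1$ for every row. In this section $k=\lceil d^{1/4}\rceil$, and $\|z\|_K^2=z^\top Kz$.

**Algorithm 1.**

1. The server collects a multiset $\mathcal R$ of $\tilde O(d)$ rows such that $K=I+\sum_{a\in\mathcal R}aa^\top$ satisfies $\|a\|_{K^{-1}}\le2$ for every row. Put
$$
R=\sqrt{2+|\mathcal R|},\qquad \beta=2\log P+16,\qquad T=\lceil2\beta R\rceil,\qquad \bar z_0=0.
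$$
2. The server draws $J=\tilde O(d^{1/4})$ standard Gaussian vectors $g_j$ and sends every $K^{-1/2}g_j$ to every client.
3. For $t=1,\dots,T$:
   - **Sample.** Collect $(d+1)T$ independent rows with probabilities proportional to $\exp(\beta\langle a,\bar z_{t-1}\rangle)$.
   - **Aggregate.** Let $z_t$ minimize $\|z\|_K$ subject to $z_{d+1}=1$ and $\langle a,z\rangle\le1$ for all rows sampled so far. Put $\bar z_t=\bar z_{t-1}+z_t/T$.
   - **Synchronize.** Let $t_0$ be the last refresh time. If $t=1$, or $t-t_0\ge T/k$, or $\|z_t-z_{t_0}\|_K>R/\sqrt k$, refresh by sending $z_t$ and $\bar z_t$ to all clients. Otherwise send only the $J$ numbers $\langle g_j,K^{1/2}e_t\rangle$, where
   $$
   e_t=\bar z_t-\bar z_{t_0}-(t-t_0)z_{t_0}/T.
   $$
4. Output the first $d$ coordinates of $\bar z_T$.

**Theorem 7 (Matching upper bound).** *Algorithm 1 can be implemented with $\tilde O(Nd^{5/4}+d^3)$ bits, and it solves tolerance regression with probability at least $0.9$.*

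Hence, in the range of Theorem 1 with $N\ge d^{7/4}$, tolerance regression has communication complexity $\tilde\Theta(Nd^{5/4})$.

## 6 Conclusion

No combination of client sampling, local training, compression and stale updates reduces high-accuracy convex FL to a few model-sized messages per client. For tolerance regression with many clients, the exact cost is $d^{5/4}$ bits per client up to logarithms, and loss-based sampling with stale models attains it.

The lower bound is a worst-case statement that uses polynomially large datasets and condition numbers. We have not determined the exact exponent for general convex losses or for linear programming. For the latter, it now lies between $5/4$ and $3/2$.

## 7 Supplementary Material

We use standard Gaussian tail bounds, Pinsker's inequality and three classical facts.

**Fact A (Frankl–Wilson [18]).** There is $c_0\in(0,1)$ such that, for all large $j$, a measurable subset of the unit sphere of $\mathbb R^j$ with no two orthogonal points has normalized measure at most $e^{-c_0j}$.

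**Fact B (Hypercontractivity [19]).** If $\psi(y)=\mathbb E f(\alpha y+\bar\alpha\xi)$ with $\xi$ standard Gaussian, then $\|\psi\|_p\le\|f\|_2$ in Gaussian space for $1\le p\le1+\alpha^{-2}$.

**Fact C (Auerbach's lemma).** Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

### 7.1 Proof of Lemma 4

There are $(Nd)^{O(1)}$ table entries, with an exponent that does not depend on $C_1$. Since $r\ge\theta^2$, Gaussian tail bounds give the following with probability at least $0.995$:

- $\|U\|\le3\sqrt n$, and $\|A_i\|\le3\sqrt n$ for all $i$;
- every table entry has norm at most $n$;
- for all $t$, $|\langle\xi_t,v_t\rangle|\le\theta/10$ and $\big|\|\xi_t\|^2-r\big|\le\theta\sqrt r/10$;
- all coordinates of $\sqrt r\,v_{k+1}$ are at most $\theta$ in absolute value.

The bound on features and targets follows. Define
$$
x_t=v_t-\frac{\lambda}{\bar\alpha r}\,\xi_t\quad(t\le k),\qquad x_{k+1}=v_{k+1},\qquad x'=Ux.
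$$
Then $\|x_t\|\le2$ and $\|w\|\le n$. Because $\lambda^2/r=\alpha^2$, we also have
$$
|\lambda\langle v_t,x_t\rangle-\lambda|\le\theta/10\quad(t\le k+1),\qquad |\bar\alpha\langle\xi_t,x_t\rangle+\lambda|\le\theta/5\quad(t\le k).
$$
Thus all key residuals and planted residuals are at most $\theta$ in absolute value. The unplanted entries are independent of $x$ and of the $G_i$. Their residuals are therefore sub-Gaussian with an absolute constant, and a union bound proves (a).

For (b), the key residuals give $\|x_{k+1}\|\le2\theta$ and $\|x'-Ux\|\le2\theta\sqrt n\,\delta/(6n^2)$. The last term of (2) is then at most $\theta$ in absolute value. Subtracting the two residuals of link $t$ yields
$$
\lambda\,|\langle v_t,x_t\rangle-\langle v_{t+1},x_{t+1}\rangle|\le5\theta.
$$
Together with the first key residual, this gives $\langle v_{k+1},x_{k+1}\rangle\ge1-(5k+2)\theta/\lambda\ge1/2$. ∎

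### 7.2 Proof of Lemma 5

We show that the density of Alice's view, as a function of $O$, lies close to a space of small dimension.

**Reduction.** By rotation invariance, assume that $W$ and $V$ consist of the first $k$ coordinate vectors. Condition on the last $D-k$ rows of $A$ and the last $D-k$ columns of $U$. They span a subspace of $\mathbb R^n$ of dimension at most $n/2$. Condition also on the projections of the remaining rows and columns onto this subspace, and on the protocol's randomness. All of these variables are independent of $O$.

What remains are independent standard Gaussian matrices $a\in\mathbb R^{k\times n'}$ and $b\in\mathbb R^{n'\times k}$, with $n'\ge n/2$. Up to known constants, Alice holds $a$ and $h=ab-\delta O$, and Bob holds $b$.

Each transcript $\pi$ corresponds to a rectangle $\mathcal X_\pi\times\mathcal Y_\pi$ of inputs, and there are at most $2^{c_2kn}$ transcripts. Alice's view $\omega=(a,h,\pi)$ has density
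$$
p_O(\omega)=\mathbf 1_{\mathcal X_\pi}(a,h)\,\varrho_{\pi,a}(h+\delta O)
$$
with respect to Gaussian, Lebesgue and counting measure. Here $\varrho_{\pi,a}$ is the density of $ab$ when $b$ follows the Gaussian measure restricted to $\mathcal Y_\pi$, without normalization.

Discard the views in which some entry of $h$ exceeds $n^3$ in absolute value. For every $O$, these have probability at most $e^{-k^2}$.

**Fourier bounds.** For $Y\in\mathbb R^{k\times k}$, put $\Delta(Y)=\det(I+2Y^\top Y)$. With $b'$ an independent copy of $b$,
$$
\mathbb E_a\Big|\mathbb E_b\,\mathbf 1_{\mathcal Y_\pi}(b)e^{\mathrm i\langle Y,ab\rangle}\Big|^2\le\mathbb E\,e^{-\|Y(b-b')^\top\|_F^2/2}=\Delta(Y)^{-n'/2}. \tag{4}
$$
Since $n\ge16k^2$ and $\Delta(Y)\ge1+2\|Y\|_F^2$,
$$
\int\Delta(Y)^{-n/16}\,dY\le\int\prod_{i,j}(1+2Y_{ij}^2)^{-1}\,dY\le3^{k^2}. \tag{5}
$$
Fourier inversion therefore applies. On the retained views, $p_O=\int e^{-\mathrm i\delta\langle Y,O\rangle}\varphi_Y\,dY$, where
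$$
\varphi_Y(\omega)=(2\pi)^{-k^2}\,\mathbf 1_{\mathcal X_\pi}(a,h)\,e^{-\mathrm i\langle Y,h\rangle}\,\mathbb E_b\big[\mathbf 1_{\mathcal Y_\pi}(b)e^{\mathrm i\langle Y,ab\rangle}\big].
$$
The $L^1$ norm over the retained views satisfies
$$
\|\varphi_Y\|_1\le n^{3k^2}\min\{1,\ 2^{c_2kn}\Delta(Y)^{-n/8}\}. \tag{6}
$$
The first bound holds because the rectangles partition the inputs. The second follows from (4).

Let $\gamma>0$ be a small constant, and put $c_2=\gamma/32$ and $C_0=1+5/\gamma$. Define $\mathcal L=\{Y:\Delta(Y)\le e^{\gamma k}\}$. By (5) and (6), the frequencies outside $\mathcal L$ contribute at most
$$
(3n^3)^{k^2}\,2^{c_2kn}e^{-\gamma kn/16}\le e^{-k^2}
$$
in $L^1$, because $k\le\sqrt n$ and $n$ is large.

**Covering $\mathcal L$.** A matrix in $\mathcal L$ has at most $\gamma k$ singular values $\sigma_j\ge1$. Their ceilings $s_j$ satisfy $\prod_js_j\le\Delta(Y)\le e^{\gamma k}$.

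Replace each such $\sigma_j$ by $s_j$. Round its two singular vectors to a $1/s_j$-net of the sphere, which has at most $(3s_j)^k$ points. Drop all the other singular values. The Frobenius error is at most $4k$, and there are $e^{O(\gamma k^2)}$ possible results.

Thus $\mathcal L$ splits into $e^{O(\gamma k^2)}$ cells, each within distance $4k$ of a center $Y_0$. In particular, $\mathcal L$ has volume at most $n^{k^2}$.

In each cell, $|\delta\langle Y-Y_0,O\rangle|\le\delta n=n^{-5/\gamma}$. Replace $e^{-\mathrm i\delta\langle Y-Y_0,O\rangle}$ by its Taylor polynomial of degree less than $\lceil\gamma k^2\rceil$. By (6), the total $L^1$ error is at most $n^{3k^2}n^{k^2}n^{-5k^2}$.

We obtain a function $\tilde p_O$, zero on the discarded views, with $\|p_O-\tilde p_O\|_1\le3e^{-k^2}$ for every $O$. For each $\omega$, the map $O\mapsto\tilde p_O(\omega)$ lies in the space $\mathcal F$ spanned by the functions $e^{-\mathrm i\delta\langle Y_0,O\rangle}$ times monomials of that degree. For $\gamma$ small enough,
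$$
\dim\mathcal F\le e^{O(\gamma\log(1/\gamma))k^2}\le e^{c_1k^2/4}.
$$

**Bounding the success probability.** Apply Fact C to $\mathcal F$ with the $L^1$ norm of Haar measure. Let $F$ be the sum of the absolute values of the basis functions. Then $\mathbb EF\le\dim\mathcal F$, and $|f(O)|\le F(O)\,\mathbb E|f|$ for every $f\in\mathcal F$.

Markov's inequality gives $\Pr(F>e^{c_1k^2/2})\le e^{-c_1k^2/4}$. Since each set $\mathcal E(\omega)$ has measure at most $e^{-c_1k^2}$,
$$
\Pr(O\in\mathcal E)\le e^{-c_1k^2/4}+3e^{-k^2}+e^{c_1k^2/2}e^{-c_1k^2}\int\mathbb E_O|\tilde p_O(\omega)|\,d\omega.
$$
The last integral is at most $2$, which proves the lemma. ∎

### 7.3 Proof of Lemma 6

Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^r$.

**From a test to a prediction.** Put
$$
\psi(y)=\Pr_\xi(\alpha y+\bar\alpha\xi\in\mathcal B),\qquad \mathcal T=\{z:\|z\|=1,\ \psi(\sqrt r\,z)\ge1/r\}.
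$$
The vector $\Gamma\xi$ is standard Gaussian and independent of $(\Gamma,v,\mathcal B)$. So the probability in the lemma is at most $p+1/r$, where $p=\Pr(\Gamma v\in\mathcal T)$.

Let $\eta=r^{-2}$, and let $\mathcal T^\eta$ be the $\eta$-neighborhood of $\mathcal T$ in the sphere. The function $\psi$ is $1$-Lipschitz. Hence $\psi(sz)\ge1/(2r)$ whenever $z\in\mathcal T^\eta$ and $|s-\sqrt r|\le\eta$. These points have Gaussian measure at least $r^{-3}\sigma(\mathcal T^\eta)$.

By Fact B with exponent $10k$, the set $\{\psi\ge1/(2r)\}$ has Gaussian measure at most $(2r\cdot r^{-5/2})^{10k}\le r^{-10k}$. Therefore
$$
\sigma(\mathcal T^\eta)\le r^{-9k}. \tag{7}
$$
If the second phase is empty, $\Gamma v$ is uniform and independent of $\mathcal T$, so (7) proves the lemma.

**Repetition.** In general, run the first phase once. From its final state, run the second phase $k$ times, with independent vectors $v^1,\dots,v^k$ and fresh randomness. This uses at most $c_2kn$ bits and produces sets $\mathcal T_1,\dots,\mathcal T_k$. Given the inputs, $\Gamma$ and the first phase, the runs are independent and identically distributed. By Jensen's inequality,
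$$
\Pr(\Gamma v^j\in\mathcal T_j\text{ for all }j)\ge p^k. \tag{8}
$$

Let $\mathcal V$ be the span of the $v^j$, and let $\mathcal W=\Gamma\mathcal V$. Define
$$
E_j=\{z\in\mathcal T_j\cap\mathcal W:\ |\langle z,z'\rangle|>r^{-1/2}\text{ for all }z'\in\mathcal T_j\cap\mathcal W\}.
$$
We claim that
$$
\Pr(\Gamma v^j\in\mathcal T_j\setminus E_j)\le r^{-2k}. \tag{9}
$$

Condition on $\Gamma$, $v^j$ and $\mathcal T_j$, and write $z=\Gamma v^j$. The other vectors $v^l$ are still independent and uniform. So $\mathcal W$ is the image of a fixed $k$-dimensional subspace containing $z$ under a Haar rotation fixing $z$.

In that fixed subspace, take an $\eta/2$-net of the unit vectors $z'$ with $|\langle z,z'\rangle|\le r^{-1/2}$. It has at most $(5/\eta)^k$ points. After the rotation, each net point is uniform on a parallel $\{z':\langle z,z'\rangle=s\}$ with $|s|\le r^{-1/2}$.

Suppose a fraction $f$ of this parallel lies in $\mathcal T_j^{\eta/2}$. Changing $s$ by at most $\eta/4$ along a meridian moves a point by at most $\eta/2$. Moreover, $\langle z,\cdot\rangle$ has density at least $1$ on $[-r^{-1/2},r^{-1/2}]$ under $\sigma$. Thus $\sigma(\mathcal T_j^\eta)\ge f\eta/4$.

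By (7) and a union bound, the probability in (9) is at most $(5/\eta)^{k+1}r^{-9k}\le r^{-2k}$.

**Applying Lemma 5.** Let $c_j'$ be the projection of $v^j$ onto the span of $v^1,\dots,v^{j-1}$. Since $\sqrt r\ge k^{3/2}$, with probability at least $1-ke^{-\Omega(\sqrt r)}\ge1-r^{-k}$ we have $\|c_j'\|^2\le r^{-1/2}$ for all $j$.

Condition on such vectors $v^j$ and on the restriction of $\Gamma$ to $\mathcal V^\perp$. Then $\mathcal W$ is fixed, and $\Gamma|_{\mathcal V}$ is a Haar isometry onto $\mathcal W$. This is the setting of Lemma 5, and Alice can compute the sets $E_j$.

We bound the Haar measure of the isometries $O$ with $Ov^j\in E_j$ for all $j$, for fixed sets $E_j$. Given $Ov^1,\dots,Ov^{j-1}$,
$$
Ov^j=Oc_j'+\sqrt{1-\|c_j'\|^2}\;y,
$$
where $y$ is uniform on the unit sphere of a $(k-j+1)$-dimensional subspace orthogonal to $Oc_j'$. Two orthogonal choices of $y$ give points with inner product $\|c_j'\|^2\le r^{-1/2}$. Such points cannot both lie in $E_j$.

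By Fact A, the conditional probability that $Ov^j\in E_j$ is at most $e^{-c_0k/2}$ for each $j\le k/2$. The Haar measure in question is therefore at most $e^{-c_1k^2}$.

Combining Lemma 5 with (8) and (9),
$$
p^k\le kr^{-2k}+r^{-k}+6e^{-c_1k^2/4}.
$$
So $p\le2/r+6e^{-c_1k/4}$. Since $r\ge k^3$ and $k$ is large, $p+1/r\le k^{-2}$. ∎

### 7.4 Proof of Theorem 1

Fix the randomness of a protocol with at most $Q$ steps. A transcript $\pi$ is its string of replies. We show that the output satisfies (3) with probability at most $0.05$.

**Stages.** Divide the run into stages $1,\dots,k$, followed by a remainder. Stage $t$ ends as soon as one of the following holds:

1. client $i_t$ has taken part in $q$ steps during this stage;
2. client $i_t$ has taken part in at least $kq$ steps overall;
3. the protocol has halted.

Stages may be empty. Let $\pi_t$ be the transcript at the end of stage $t$.

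**An ideal run.** Let $Z$ collect all the variables $v_t,\xi_t,i_t,U,A_i,G_i$. Given $Z$, the tables of different clients are independent. Let $L_i^t(\pi)$ be the probability, given $Z$, that client $i$'s replies agree with $\pi$ when only links $1,\dots,t$ are planted. Put $L^t=\prod_iL_i^t$. The real transcript has conditional law $L^k$.

In the *ideal run*, a reply $b$ following $\pi$ in stage $t$ has probability $L^{t-1}(\pi b)/L^{t-1}(\pi)$. After stage $k$ we use $L^k$, and if a denominator vanishes the reply is $0$. Only the replying client's factor changes in this ratio. By construction, $(\xi_t,v_{t+1})$ has no influence on the ideal run until stage $t$ has ended.

Call stage $t$ *good* if $L^{t-1}(\pi_t)\ge4^{-Q}$ and both ratios
$$
\frac{L^t_{i_t}(\pi_t)}{L^{t-1}_{i_t}(\pi_t)},\qquad \frac{L^t_{\rm relay}(\pi_t)}{L^{t-1}_{\rm relay}(\pi_t)} \tag{10}
$$
are at least $1-1/(100k)$. If all stages are good, telescoping gives
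$$
L^k(\pi)=\Pr\nolimits_{\rm ideal}(\pi\mid Z)\prod_{t=1}^k\frac{L^t(\pi_t)}{L^{t-1}(\pi_t)}\ge0.98\,\Pr\nolimits_{\rm ideal}(\pi\mid Z). \tag{11}
$$
Until the last part of the proof, all probabilities refer to the ideal run.

**All stages are likely to be good.** If the earlier stages are good, the same telescoping bounds the conditional probability of a prefix $\pi_t$ by $2L^{t-1}(\pi_t)$. There are at most $2^{Q+1}$ prefixes. So the probability that the earlier stages are good and $L^{t-1}(\pi_t)<4^{-Q}$ is at most $2^{2-Q}$.

Now suppose $L^{t-1}_i(\pi_t)\ge4^{-Q}$, where $i$ is the relay or the owner $i_t$. Consider this client's table $t$ without its link, conditioned on the client's replies. Its relative entropy with respect to the product prior is at most $Q\log4$. By superadditivity, convexity and Pinsker's inequality, a uniformly chosen entry has a law within total variation $\sqrt{Q/M}$ of the prior.

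Let $\rho$ be the density of that law relative to the prior. By Bayes' rule, the corresponding ratio in (10) equals $\rho$ evaluated at the planted entry. The set
$$
\mathcal B=\{\rho<1-1/(100k)\}
$$
has prior measure at most $100k\sqrt{Q/M}=r^{-5}$. When $L^{t-1}_i(\pi_t)<4^{-Q}$, define $\mathcal B$ to be empty.

For the relay, the entry $(\xi_t,v_{t+1})$ follows the prior and is independent of $\mathcal B$. It lies in $\mathcal B$ with probability at most $r^{-5}$.

For the owner we use Lemma 6. Condition on $i_1,\dots,i_t$, on $v_s$ and $\xi_s$ for $s<t$, and on all blocks of $G_{i_t}$ except block $t$. The owner's earlier planted entries are now constants.

Alice plays the owner. She can generate its ideal replies and compute $\mathcal B$ from $(A_{i_t},H_{i_t})$, her conversation and the stage number. Bob holds $U$, plays the server and all other clients, and announces each change of stage. He first needs $v_t$ at the start of stage $t$.

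A step costs at most four bits including a header, and an announcement costs two. There are two cases.

- The owner has had fewer than $kq$ steps before stage $t$. The two phases then fit the budgets of Lemma 6. (Bob aborts the simulation otherwise.)
- The owner has had at least $kq$ steps. Then stage $t$ is empty, and the last sentence of Lemma 6 applies.

Hence $\Pr(u_t\in\mathcal B)\le2k^{-2}$. Summing over $t$, all stages are good with probability $1-O(1/k)$.

**The protocol is unlikely to outlast stage $k$.** Call a stage *quick* if it ends by condition 1 or 2 within $2Q/k$ steps.

Continue the run from the start of stage $t$ for $2Q/k$ steps using $L^{t-1}$, ignoring the end of the stage. This continuation is independent of $i_t$. The number of clients that meet condition 1 or 2 in it is at most
$$
\frac{2Q}{kq}+\frac{Q}{kq}\le\frac{N-2}{200}.
$$
So each stage is quick with probability at most $1/200$.

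If any step follows stage $k$, at least half of the stages are quick. By Markov's inequality, this has probability at most $0.01$.

Otherwise the output is a function of $\pi_k$, which is independent of $v_{k+1}$. By Chebyshev's inequality, a vector independent of $v_{k+1}$ satisfies (3) with probability at most $16\theta^2/r\le k^{-3}$.

**Conclusion.** For large $k$, with ideal probability at least $0.98$, all stages are good and the output violates (3). By (11), the real output satisfies (3) with probability at most $0.05$.

Condition the instance on the event of Lemma 4. By part (b), the output has all residuals at most $2\theta$ in absolute value with probability at most $0.05/0.99<1/10$.

Finally, multiply all features by $n\varepsilon/\theta$ and all targets by $\varepsilon/\theta$. The residuals of $w/n$ become $\varepsilon/\theta$ times the original residuals of $w$. By part (a) and $\varepsilon\le d^{-C}$, this is a valid tolerance regression instance. Since $Q=\Theta(Nkd)$, the bound (1) follows. ∎

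### 7.5 Proofs of Corollaries 2 and 3

Take $\varepsilon=d^{-C}$ in Theorem 1.

**Corollary 2(a).** Put $\mu=\varepsilon^2/P$. Give a client with $P_i$ datapoints the weight $P_i/P$ and the loss
$$
f_i(w)=\frac1{P_i}\sum_{(\phi,y)}\big(|\langle\phi,w\rangle-y|-\varepsilon\big)_+^2+\frac\mu2\|w\|^2.
$$
This loss is $3$-smooth and $\mu$-strongly convex. The objective at $w^*$ is at most $\mu/2$, so any $\mu/2$-minimizer has objective at most $\mu$. Each squared term is then at most $P\mu=\varepsilon^2$. Hence every residual is at most $2\varepsilon$ in absolute value.

**Corollary 2(b).** Round all data coordinates to within $\varepsilon/(4(d+1))$. Impose $w\in[-1,1]^d$, and bound the absolute rounded residuals by an $O(\log d)$-bit number in $[1.5\varepsilon,1.75\varepsilon]$. Every feasible point solves the regression problem. The feasible set contains the ball of radius $\varepsilon/20$ around $(1-\varepsilon/20)w^*$.

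**Corollary 3.** For each $s$ with $n_s\ge3$, place a hard instance on $\mathcal U\cap\mathcal N_s$. Give every other client of that model the single datapoint $(0,0)$, and use the losses from Corollary 2(a).

Fix the data of the other models. The tasks for model $s$ at clients in $\mathcal U$ then form a single-model protocol. By truncation, its traffic exceeds the bound (1) for $(n_s,d_s)$ with probability at least $2/3-1/10$.

Sum the expected traffic over $s$. A round carries at most $b\min\{m,\sum_{i\in\mathcal U}B_i\}$ bits to and from $\mathcal U$, which gives the claim. ∎

### 7.6 Proof of Theorem 7

Let $\ell=\log(2NdP/\varepsilon)$, where we may assume $\varepsilon\le1$. Vectors and sketch values are sent with $O(\ell)$ bits per coordinate, which makes their rounding errors negligible below.

**Finding $K$.** Start with $K=I$ and all rows active. Repeat the following $O(\ell)$ times.

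1. The clients report their numbers of active rows. The server samples $4(d+1)$ active rows uniformly and adds their outer products to $K$.
2. The server sends $O(\ell)$ fresh vectors $K^{-1/2}g$. With high probability, these let the clients estimate every $a^\top K^{-1}a$ within a factor of two.
3. Rows whose estimate is at most $2$ become inactive.

Inactive rows satisfy $a^\top K^{-1}a\le4$ from then on.

A further uniformly sampled active row stays active only if $a^\top K^{-1}a>1$, that is, only if $a^\top(K+aa^\top)^{-1}a>1/2$. The corresponding quantities for all $4(d+1)+1$ sampled rows sum to at most $d+1$. By exchangeability, the row stays active with probability at most $1/2$.

So with high probability no active row remains. The cost is $\tilde O(Nd+d^2)$ bits.

**Convergence with exact samples.** Since $\|z^*\|_K\le R$, we have $\|z_t\|_K\le R$, and so $|\langle a,z_t\rangle|\le2R$ for every row.

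A minimum-norm point is determined by at most $d+1$ constraints. By exchangeability, a further independent row from the sampling distribution is violated by $z_t$ with probability at most $1/T$.

Put $\Phi_t=\sum_a e^{\beta\langle a,\bar z_t\rangle}$. Because $2\beta R/T\le1$,
$$
\mathbb E[\Phi_t\mid\text{past}]\le\big(e^{\beta/T}+e/T\big)\Phi_{t-1}\le e^{(\beta+e)/T}\Phi_{t-1}.
$$
Thus $\mathbb E\Phi_T\le2Pe^{\beta+e}$. With probability at least $0.98$ we have $\Phi_T\le e^{3\beta/2}$, so $\langle a,\bar z_T\rangle\le3/2$ for every row. Every residual is then at most $1.65\varepsilon$ plus a negligible rounding error.

**Estimating residuals.** The feasible sets are nested, so
$$
\|z_t-z_{t_0}\|_K^2\le\|z_t\|_K^2-\|z_{t_0}\|_K^2.
$$
There are therefore at most $2k+1$ refreshes. Between refreshes, $\|e_t\|_K\le R/k^{3/2}$.

A client computes the stale part of $\langle a,\bar z_t\rangle$ directly, and estimates $\langle a,e_t\rangle$ by
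$$
\frac1J\sum_{j=1}^J\langle a,K^{-1/2}g_j\rangle\,\langle g_j,K^{1/2}e_t\rangle.
$$
The run with exact samples is independent of the $g_j$. By Bernstein's inequality, a choice of
$$
J=O\big(\ell(1+\beta^2R^2/k^3)\big)=\tilde O(d^{1/4})
$$
makes all estimates along this run accurate to $1/\beta$, with probability at least $0.99$.

**Sampling exactly.** Each client rounds its estimated weights up to powers of two, denoted $\hat\omega(a)$, and reports their exact sum. This takes $\tilde O(\beta R)$ bits. The server draws a client, and that client draws a row, so that $a$ is proposed with probability proportional to $\hat\omega(a)$.

The server accepts the row with probability
$$
\frac{e^{\beta\langle a,\bar z_{t-1}\rangle}}{e\,\hat\omega(a)}\in\Big[\frac1{2e^2},\,1\Big].
$$
While the estimates are accurate, accepted rows have exactly the required law. The implementation can therefore be coupled to agree with the exact run whenever all estimates along that run are accurate.

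**Total cost.** Since $T=\tilde O(\sqrt d)$, each client exchanges
$$
\tilde O\big((J+k)d+TJ+T\beta R\big)=\tilde O(d^{5/4})
$$
bits apart from proposals. The expected number of proposals is $O(dT^2)=\tilde O(d^2)$, and each costs $\tilde O(d)$ bits. Stopping at $100$ times this expected number makes the total bound deterministic. The overall failure probability is at most $0.1$. ∎
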